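# A Karhunen–Loève Duality for Nonlinear Approximation and Transform Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We characterize how well the best basis approximates or codes an arbitrary random signal of finite energy in an infinite-dimensional Hilbert space. The rate is either the average number of retained coefficients or the sum of their entropies. A convex problem, which generalizes the Karhunen–Loève eigenvalue problem, bounds the distortion from below for all Riesz bases of condition number $\kappa$. We prove that a basis of condition number $(1+\eta)\kappa$ attains this bound, up to factors in rate and distortion that depend only on $\kappa$ and $\eta$. The same duality decides which polynomial approximation orders a single basis can achieve. It also gives the worst case error over bounded classes with polynomially decaying Kolmogorov widths, with an additional logarithmic factor in the number of terms. As an application, we find the optimal exponents for a piecewise-smooth process on a Poisson hyperplane tessellation in dimension $d\ge3$. For this process, one basis is optimal up to constants at all rates if and only if $d$ is odd.**

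***Index Terms*—Best basis, convex duality, Kadison–Singer problem, Karhunen–Loève transform, nonlinear approximation, rate-distortion, transform coding.**

## I. Introduction

If a random signal $f$ is to be approximated by the first $N$ terms of an expansion, the choice of basis is a solved problem. The Karhunen–Loève (KL) basis is best for every $N$, and its error is a tail of the eigenvalues of the covariance. Cohen, Daubechies, Guleryuz, and Orchard [5], building on [4], showed how little this says about compression. For their one-dimensional piecewise-smooth model (PSM), the KL truncation error decays like $N^{-1}$, whereas a wavelet coder reaches distortion $R^{-2r}$ with $R$ bits, $r$ being the smoothness between the jumps.

That analysis takes the wavelet basis as given. It leaves open the question that the KL theorem was meant to answer: *given the law of $f$, how well can the best basis do?* The authors of [5] also point out the difficulty of extending their model and its analysis to several variables.

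Answers are known in special situations. The KL transform is optimal for Gaussian sources under a scale invariance assumption on the quantizers [14], but not for general sources [11]. For a vector with a density, in the limit of high resolution, the optimal orthogonal transform is the one that minimizes the mutual information among the coefficients [1]. This criterion still requires a search over all transforms, and it does not cover the regime of [5], where most coefficients are set to zero. One can search efficiently within a prescribed library of bases [6]. For function classes, embedded hypercubes give lower bounds for all bases [16], [7], and show that an unconditional basis is optimal when there is one [8]. We know of no earlier bound that is attained, up to constants, for every source.

Our bound is simple to describe. At threshold $\varepsilon$, the distortion plus $\varepsilon^2$ times the probability of retaining the coefficient $\langle f,u\rangle$ is

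$$k_\varepsilon(u)=E\min(\langle f,u\rangle^2,\varepsilon^2).$$

If a quadratic form lies below $k_\varepsilon$ on the unit ball, its trace is a lower bound for the total cost of any orthonormal basis. We prove that *this is essentially the only obstruction*: some nearly orthonormal basis has total cost within a constant factor of the largest such trace. The same holds for entropy-coded quantization, and for bases of any given condition number.

The proof combines convex separation with the solution of the Kadison–Singer problem [19], in the form given by Kyng, Luh, and Song [17]. That solution was used to discretize continuous frames in [20], [12], and extra coordinates were used to carry costs through such a rounding in [18]. We borrow both ideas.

Section II sets up the dual problem, and Section III proves the main theorem. Section IV characterizes the orders that one basis can achieve at all rates, and Section V treats deterministic classes. In Section VI, we apply the theory to a multivariate PSM. Section VII discusses the limitations of the results. We use the following conventions.

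- As in [5], rates and distortions are totals. Distortion is squared error, and logarithms are to base 2.
- We write $[a]_\varepsilon=\min(a^2,\varepsilon^2)$. Its square root is subadditive in $a$, and $[a]_\varepsilon\le\varepsilon^{2-q}|a|^q$ for $0<q\le2$.
- The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the rate, the threshold, or the scale. They depend on a basis only through its condition number.

## II. Costs and Certificates

Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space, and $f$ is a random element of $\mathcal H$ with $E\|f\|^2<\infty$.

### A. Bases and Rates

A sequence $\Phi=(\varphi_n)$ is a *$\kappa$-frame* if the map $Tg=(\langle g,\varphi_n\rangle)_n$ satisfies

$$\kappa^{-1}\|g\|^2\le\|Tg\|^2\le\|g\|^2,\qquad g\in\mathcal H.$$

It is a *$\kappa$-basis* if, in addition, $T$ maps onto $\ell^2$. The 1-bases are the orthonormal bases, and every Riesz basis is a $\kappa$-basis for some $\kappa$ after scaling. In a $\kappa$-basis,

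$$\|Tg-z\|^2\le\|g-T^{-1}z\|^2\le\kappa\|Tg-z\|^2. \tag{1}$$

An encoder replaces $Tf$ by a sequence $Z=(Z_n)$ of arbitrary measurable functions of $f$. We consider two prices for a coefficient:

- *the counting price* $r(Z_n)=\Pr(Z_n\ne0)$, which corresponds to nonlinear approximation;
- *the entropy price* $r(Z_n)=H(Z_n)$, which corresponds to transform coding.

For either price, the distortion-rate function of a basis is

$$D_\Phi(R)=\inf\Big\{E\|f-T^{-1}Z\|^2:\ \sum_n r(Z_n)\le R\Big\}.$$

The *cost* of a vector $u$ and that of a family $\Phi$ are

$$k_\varepsilon(u)=\inf_{Y}\big\{E(\langle f,u\rangle-Y)^2+\varepsilon^2r(Y)\big\},\qquad K_\varepsilon(\Phi)=\sum_nk_\varepsilon(\varphi_n),$$

where $Y$ ranges over real functions of $f$. For the counting price, $k_\varepsilon(u)=E[\langle f,u\rangle]_\varepsilon$. For both prices, $k_\varepsilon(u)\le E\langle f,u\rangle^2$, and $k_\varepsilon(tu)\le k_\varepsilon(u)$ when $|t|\le1$. Minkowski's inequality gives, for any two families,

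$$K_\varepsilon(\Phi')^{1/2}\le K_\varepsilon(\Phi)^{1/2}+\Big(E\sum_n\langle f,\varphi_n'-\varphi_n\rangle^2\Big)^{1/2}. \tag{2}$$

By (1), every $\kappa$-basis satisfies

$$K_\varepsilon(\Phi)\le D_\Phi(R)+\varepsilon^2R,\qquad D_\Phi(M/\varepsilon^2)\le\kappa M\quad\text{if }M>K_\varepsilon(\Phi). \tag{3}$$

### B. The Dual Problem

Let $k$ be a nonnegative function on the unit ball. A *certificate* for $k$ is a pair of positive semidefinite trace class operators $A,B$ such that

$$\langle(A-B)u,u\rangle\le k(u)\qquad\text{whenever }\|u\|\le1. \tag{4}$$

Taking the supremum over certificates, we define

$$\Theta_\kappa(k)=\sup\{\kappa^{-1}\operatorname{tr}A-\operatorname{tr}B\},\qquad D^*_\kappa(R)=\sup_{\varepsilon>0}\{\Theta_\kappa(k_\varepsilon)-\varepsilon^2R\}.$$

No basis appears in these definitions. Each constraint in (4) is linear in $(A,B)$ and involves a single coefficient of $f$.

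**Proposition 1:** Let $k$ be a nonnegative combination of costs, and $\nu$ a measure on the unit ball with $\kappa^{-1}I\le\int u\otimes u\,d\nu\le I$. Then $\Theta_\kappa(k)\le\int k\,d\nu$. In particular, $D_\Phi(R)\ge D^*_\kappa(R)$ for every $\kappa$-basis.

*Proof:* Integrate (4). For the last statement, take the counting measure on $\Phi$ and use (3). □

**Remark 2:** Linear approximation corresponds to charging the price 1 unless $Y$ vanishes identically. Then $k_\varepsilon(u)=\min(\langle\Sigma u,u\rangle,\varepsilon^2)$, where $\Sigma=E(f\otimes f)$ has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. The certificate $A=\min(\Sigma,\varepsilon^2)$, $B=0$ matches the cost of the KL basis, so $D_1^*(N)=\sum_{n>N}\sigma_n^2$. This is the KL theorem. Also, if $f$ is stationary on a torus, any certificate can be averaged over translations. For each of our prices, $A$ and $B$ may then be taken to be Fourier multipliers, whose symbols replace the power spectrum.

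## III. From Certificates to Bases

In this section, we prove the converse of Proposition 1.

**Theorem 3:** Fix either price, $\kappa\ge1$, and $0<\eta\le1$. For every $f$, every $R>0$, and every $D>D^*_\kappa(R)$, there is a $(1+\eta)\kappa$-basis $\Phi$ such that

$$D_\Phi(CR)\le CD,\qquad C=C_0\kappa^3\eta^{-2},$$

where $C_0$ is an absolute constant.

For example, no orthonormal transform coder does better than $D_1^*$, and a coder in a 2-basis comes within absolute factors of it. The proof produces first a weighted family of vectors, then a frame, and finally a basis.

### A. A Weighted Family

For later use, we allow several costs at once. Let $k_1,\dots,k_J$ be costs belonging to sources $f_1,\dots,f_J$ and to arbitrary thresholds. We say that budgets $M_1,\dots,M_J>0$ are *admissible* if

$$\Theta_\kappa\Big(\sum_jt_jk_j\Big)\le\sum_jt_jM_j\qquad\text{for all }t_j\ge0. \tag{5}$$

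**Proposition 4:** Let the budgets be admissible, and let $P$ be an orthogonal projection of finite rank with $E\|f_j-Pf_j\|^2\le M_j$ for all $j$. For every $\gamma>0$, there are finitely many $u_i$ in the unit ball of $P\mathcal H$ and weights $\lambda_i\ge0$ with

$$(\kappa^{-1}-\gamma)P\le\sum_i\lambda_iu_i\otimes u_i\le(1+\gamma)P,\qquad\sum_i\lambda_ik_j(u_i)\le5M_j. \tag{6}$$

*Proof:* Consider the triples $(X,Y,y)$, with $X,Y$ symmetric operators on $P\mathcal H$ and $y\in\mathbb R^J$, for which some weighted family in the unit ball of $P\mathcal H$ satisfies

$$X\le\sum_i\lambda_iu_i\otimes u_i\le Y,\qquad\sum_i\lambda_ik_j(u_i)\le y_j.$$

They form a convex cone. It suffices to show that $(\kappa^{-1}P,P,(4M_j))$ lies in its closure.

If it does not, some functional $\operatorname{tr}AX-\operatorname{tr}BY-\sum t_jy_j$ is nonpositive on the cone and positive at this point. The empty family shows that $A,B\ge0$ and $t_j\ge0$. Families with one element show that $\langle(A-B)u,u\rangle\le\sum t_jk_j(u)$ on the unit ball of $P\mathcal H$.

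Extend $A$ and $B$ by zero, and put $B'=\sum_jt_jE\big((f_j-Pf_j)\otimes(f_j-Pf_j)\big)$. By (2), every $u$ in the unit ball of $\mathcal H$ satisfies

$$\langle(A-B)u,u\rangle\le\sum_jt_jk_j(Pu)\le2\sum_jt_jk_j(u)+2\langle B'u,u\rangle.$$

Thus $(A/2,B/2+B')$ is a certificate for $\sum t_jk_j$. Since $\kappa^{-1}\operatorname{tr}A-\operatorname{tr}B>4\sum t_jM_j$ and $\operatorname{tr}B'\le\sum t_jM_j$, its value contradicts (5). □

### B. Rounding the Weights

The vectors $\sqrt{\lambda_i}u_i$ need not have small total cost, because a coefficient with a small weight still has to be paid for in full whenever it is retained. We need weights that are bounded below. The tool is [17, Th. 1.4]: given finitely many vectors $v_i$ and independent real random variables $\xi_i$ with finite support, there are values $x_i$ in these supports such that

$$\Big\|\sum_i(x_i-E\xi_i)\,v_i\otimes v_i\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)\,(v_i\otimes v_i)^2\Big\|^{1/2}. \tag{7}$$

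**Proposition 5:** Let the budgets be admissible and $0<\eta\le1$. Assume that $J=1$, or that $\sum_jk_j/M_j\le1$ on the unit ball. Then there is a $(1+\eta)\kappa$-frame with

$$\sum_nk_j(\varphi_n)\le C_1\kappa^2\eta^{-2}M_j\qquad\text{for all }j,$$

where $C_1$ is absolute.

*Proof:* Apply Proposition 4 with $\gamma=\eta/(20\kappa)$ and any suitable $P$. If $J=1$, discard the vectors with $k_1(u_i)>5M_1/\gamma$. Their total weight is at most $\gamma$. In both cases we now have $\sum_jk_j(u_i)/M_j\le5/\gamma$, and (6) holds with lower bound $\kappa^{-1}-2\gamma$.

Replace each $u_i$ by the $2^J$ vectors

$$v=\Big(u_i,\ \big(\pm\sqrt{\gamma k_j(u_i)/(5M_j)}\,\big)_{j\le J}\Big)\in P\mathcal H\oplus\mathbb R^J,$$

each with weight $\lambda_v=2^{-J}\lambda_i$. Then $\|v\|^2\le2$. The signs make $\Gamma=\sum\lambda_vv\otimes v$ block diagonal. Its first block is $\sum\lambda_iu_i\otimes u_i$, and its second is diagonal with entries at most $\gamma$. Hence $\|\Gamma\|\le2$.

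Put $\ell=64/\gamma^2$. By repeating vectors and splitting their weights, we may assume $\ell\lambda_v\le1$. Let $\xi_v$ equal $1/\ell$ with probability $\ell\lambda_v$, and zero otherwise. Its mean is $\lambda_v$ and its variance is at most $\lambda_v/\ell$. The right side of (7) is therefore at most $4(4/\ell)^{1/2}=\gamma$.

Let $u_n'$ be the first components of the vectors selected by (7). Reading off the first block and the remaining diagonal entries, we obtain

$$(\kappa^{-1}-3\gamma)P\le\frac1\ell\sum_nu_n'\otimes u_n'\le(1+2\gamma)P,\qquad\sum_nk_j(u_n')\le10\ell M_j. \tag{8}$$

Take the vectors $u_n'/\sqrt{\ell(1+2\gamma)}$ together with an orthonormal basis of $(P\mathcal H)^\perp$. This family has upper frame bound 1, and lower bound at least $\kappa^{-1}-5\gamma\ge1/((1+\eta)\kappa)$. The scaling does not increase any cost, and the added vectors cost at most $E\|f_j-Pf_j\|^2\le M_j$. □

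### C. Removing the Redundancy

A signal of finite energy is almost absent from infinitely many directions. These can absorb the redundancy of a frame.

**Proposition 6:** Let $T$ be the analysis map of a $\kappa$-frame, and $\delta>0$. There is a $\kappa$-basis whose analysis map $T'$ satisfies $E\|T'f-Tf\|^2\le\delta$. Given a totally bounded set, we may instead require $\|T'g-Tg\|^2\le\delta$ for all $g$ in that set.

*Proof:* The range $\mathcal M$ of $T$ is closed and infinite-dimensional. Let $\mathcal M_0$ be spanned by all but the first $n$ vectors of an orthonormal basis of $\mathcal M$. Define a unitary map $V:\mathcal M\to\ell^2$ that fixes $\mathcal M\ominus\mathcal M_0$ and sends $\mathcal M_0$ onto $\mathcal M_0\oplus\mathcal M^\perp$. Then $T'=VT$ is the analysis map of a $\kappa$-basis, and $\|T'g-Tg\|\le2\|P_{\mathcal M_0}Tg\|$. As $n\to\infty$, this tends to zero in mean square for $g=f$, and uniformly on totally bounded sets. □

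*Proof of Theorem 3:* Put $\varepsilon^2=D/R$. Then $\Theta_\kappa(k_\varepsilon)\le D_\kappa^*(R)+\varepsilon^2R<2D$, so the single budget $2D$ is admissible. Propositions 5 and 6, with (2), give a $(1+\eta)\kappa$-basis with $K_\varepsilon(\Phi)<3C_1\kappa^2\eta^{-2}D$. Now apply (3). □

## IV. One Basis for All Rates

Unlike the KL basis, the basis of Theorem 3 depends on the rate. We now determine which approximation orders can be had from a single basis. In this section, $k_\varepsilon$ and $K_\varepsilon$ refer to the counting price.

### A. Controlling the Addresses

In [5, Prop. 7], a linear approximation estimate in the wavelet basis limits the indexes that have to be addressed. A linear estimate in *any* subspace does the same for every frame.

**Proposition 7:** Let $\Phi$ be a $\kappa$-frame, $P$ an orthogonal projection of rank $m$, and $\varrho,\varepsilon>0$. Put $\Lambda=\{n:\varrho\|P\varphi_n\|>\varepsilon/2\}$. For $n\in\Lambda$, let $z_n(g)$ be the multiple of $2\varepsilon$ nearest to $\langle g,\varphi_n\rangle$, with ties resolved toward zero. For $n\notin\Lambda$, let $z_n(g)=0$. Then $\#\Lambda\le4m\varrho^2/\varepsilon^2$, and

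$$\|Tg-z(g)\|^2\le\sum_n[\langle g,\varphi_n\rangle]_\varepsilon+4\|g-g'\|^2 \tag{9}$$

for all $g\in\mathcal H$ and all $g'\in P\mathcal H$ with $\|g'\|\le\varrho$.

*Proof:* The bound on $\#\Lambda$ follows from $\sum\|P\varphi_n\|^2\le m$. The $n$th squared error is at most $[\langle g,\varphi_n\rangle]_\varepsilon$, unless $n\notin\Lambda$ and $|\langle g,\varphi_n\rangle|>\varepsilon$. In that case $|\langle g',\varphi_n\rangle|\le\varepsilon/2$, so $|\langle g,\varphi_n\rangle|\le2|\langle g-g',\varphi_n\rangle|$. □

**Proposition 8:** Suppose that $\|f\|$ is bounded and that the KL truncation error decays like a negative power. Let $0<p<2$ and $\varepsilon\le1/2$. If a $\kappa$-basis has $K_\varepsilon(\Phi)\lesssim\varepsilon^{2-p}$, then it codes $f$ with distortion $\lesssim\varepsilon^{2-p}$ and total entropy $\lesssim\varepsilon^{-p}\log(1/\varepsilon)$.

*Proof:* Choose $P$ of rank at most $\varepsilon^{-C}$ with $E\|f-Pf\|^2\le\varepsilon^2$, and put $Z=z(f)$. The distortion bound follows from (1) and (9). After increasing $C$, we have $\#\Lambda\le\varepsilon^{-C}$, and each $Z_n$ takes at most $\varepsilon^{-C}$ values. The probabilities $\pi_n=\Pr(Z_n\ne0)$ satisfy

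$$\sum_n\pi_n\lesssim\varepsilon^{-p},\qquad H(Z_n)\le\pi_n\log(e/\pi_n)+C\pi_n\log(1/\varepsilon).$$

If $\pi_n\ge\varepsilon^{2C}$, the first term is $\lesssim\pi_n\log(1/\varepsilon)$. Otherwise it is $\lesssim\sqrt{\pi_n}\le\varepsilon^C$. Sum over $\Lambda$. □

### B. The Achievable Orders

**Theorem 9:** Let $s>0$ and $p=2/(s+1)$. For the counting price, the following are equivalent.

1) Some Riesz basis satisfies $D_\Phi(N)=O(N^{-s})$.

2) There are $\kappa$ and $M$ such that, for all finitely supported sequences $t_j\ge0$,

$$\Theta_\kappa\Big(\sum_{j\ge0}t_jk_{2^{-j}}\Big)\le M\sum_{j\ge0}t_j2^{-(2-p)j}.$$

*Proof:* By (3), statement 1) is equivalent to the existence of a basis with

$$K_\varepsilon(\Phi)\lesssim\varepsilon^{2-p},\qquad0<\varepsilon\le1. \tag{10}$$

Proposition 1 shows that this implies 2).

Assume 2), and increase $M$ so that $M\ge\sum_j2^{-pj}$. Since $k_\varepsilon\le\varepsilon^2$, Proposition 5 applies to the budgets $M2^{-(2-p)j}$, $0\le j\le J$. It gives $2\kappa$-frames $\Phi^J$ that satisfy (10) for $2^{-J}\le\varepsilon\le1$, with a constant independent of $J$. We pass to a limit.

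Let $\mathcal H_0$ be the closed span of the eigenvectors $e_i$ of $E(f\otimes f)$ with eigenvalues $\sigma_i^2>0$. It contains $f$ almost surely. Project each frame onto $\mathcal H_0$. List its nonzero vectors in decreasing order of $E\langle f,\varphi_n^J\rangle^2$, adding zeros if the list is finite. Along a subsequence, $\varphi_n^J$ converges weakly to some $\varphi_n$ for every $n$. By Fatou's lemma, $(\varphi_n)$ satisfies (10) and has upper frame bound 1.

To check the lower bound, fix $\varepsilon$. Choose $P$ and $\varrho$ so that $f'=1_{\{\|f\|\le\varrho\}}Pf$ satisfies $E\|f-f'\|^2\le\varepsilon^2$. By Proposition 7 and the ordering, there is an $n_0$ independent of $J$ such that, for all large $J$,

$$\sum_i\sigma_i^2\sum_{n>n_0}\langle e_i,\varphi_n^J\rangle^2=\sum_{n>n_0}E\langle f,\varphi_n^J\rangle^2\lesssim\varepsilon^{2-p}.$$

As $\varepsilon$ is arbitrary, $\sum_n\langle g,\varphi_n^J\rangle^2\to\sum_n\langle g,\varphi_n\rangle^2$ for every finite combination $g$ of the $e_i$. By density, $(\varphi_n)$ is a $2\kappa$-frame of $\mathcal H_0$. An orthonormal basis of $\mathcal H_0^\perp$ can be added at no cost.

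We thus have a frame satisfying (10). Proposition 13, proved in the Appendix, turns it into a basis satisfying (10). □

## V. Deterministic Classes

We now turn to the other framework of [5], in which the error is the worst case over a set $F\subset\mathcal H$. Define

$$e_\kappa(N;F)=\inf_{\kappa\text{-bases}}\ \sup_{g\in F}\ \inf_{\#\operatorname{supp}z\le N}\|g-T^{-1}z\|^2.$$

Up to normalization, this is the square of the nonlinear width of [7]. Let $D_\kappa^*(N;F)$ be the supremum of $D_\kappa^*(N)$, for the counting price, over all finitely supported laws on $F$. Proposition 1 gives $e_\kappa(N;F)\ge D^*_\kappa(N;F)$. This bound, too, is nearly attained.

**Theorem 10:** Let $F$ lie in the unit ball. Suppose that, for every $\delta\le1/2$, it lies within distance $\delta$ of a subspace of dimension at most $\delta^{-a}$. If $N\ge1$, $0<\eta\le1$, and $D^*_\kappa(N;F)<D\le1/4$, then

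$$e_{(1+\eta)\kappa}\big(CN\log(N/D);F\big)\le CD,$$

where $C$ depends only on $a$, $\kappa$, and $\eta$.

*Proof:* Put $\varepsilon^2=D/N$. Every finitely supported law on $F$ has $\Theta_\kappa(k_\varepsilon)\le2D$. Let $P$ project onto a subspace of dimension $m\le\varepsilon^{-a}$ that approximates $F$ within $\varepsilon$.

*Step 1: A Small Net.* Let $\mathcal N\subset F$ be a finite set whose squared distances exceed $C_2D$. Apply Proposition 5 to the uniform law on $\mathcal N$. In the resulting $2\kappa$-frame, at least half of the points of $\mathcal N$ satisfy $\sum_n[\langle g,\varphi_n\rangle]_\varepsilon\lesssim D$.

For these points, the sequence $z(g)$ of Proposition 7, with $\varrho=1$, has $O(N)$ nonzero entries and satisfies $\|Tg-z(g)\|^2\lesssim D$. If $C_2$ is large enough, distinct points therefore give distinct sequences. There are at most $\varepsilon^{-C}$ choices for the position and value of each nonzero entry. Hence

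$$\log\#\mathcal N\lesssim N\log(1/\varepsilon).$$

We may thus take $\mathcal N$ maximal. Every point of $F$ is then within squared distance $C_2D$ of it.

*Step 2: Random Rounding.* The costs $k_g(u)=[\langle g,u\rangle]_\varepsilon$, $g\in\mathcal N$, have admissible budgets $2D$, since a convex combination of them is the cost of a law on $F$. Apply Proposition 4 with $\gamma=\eta/(20\kappa)$. Put $\ell=C_3\log(1/\varepsilon)$, split the weights so that $\ell\lambda_i\le1$, and keep each $u_i$ independently with probability $\ell\lambda_i$.

We use the matrix Chernoff inequality [23]. For a sum of independent $m\times m$ matrices between $0$ and $I$, let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of its mean. For $0<\delta\le1$, its spectrum lies in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$, except with probability at most $2m\exp(-\delta^2\mu_-/3)$. With $\delta=\gamma/2$, the operator bounds in (8) thus fail with probability at most $2me^{-c\ell}$.

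For each $g\in\mathcal N$, the sum of $k_g(u_i)/\varepsilon^2$ over the kept vectors is a sum of independent variables in $[0,1]$, with mean at most $10\ell N$. It exceeds $20\ell N$ with probability at most $e^{-\ell N}$. If $C_3$ is large, some outcome avoids all these events.

*Step 3: Thresholding.* Form a frame from this outcome as in Proposition 5, and put $\varepsilon'=\varepsilon/\sqrt\ell$. Then $\sum_n[\langle g,\varphi_n\rangle]_{\varepsilon'}\le21D$ on $\mathcal N$. By Minkowski's inequality, the same sum is $\lesssim D$ on $F$. Since $F$ is totally bounded, Proposition 6 gives a basis with this property. Thresholding at $\varepsilon'$ retains $O(\ell N)$ terms and leaves error $O(D)$. □

## VI. A Piecewise-Smooth Model in Higher Dimensions

We apply the theory to a model for volumetric data, in dimension $d\ge3$. Take a Poisson process of pairs $(e,t)\in S^{d-1}\times\mathbb R$ with constant positive intensity. The hyperplanes $x\cdot e=t$ divide $\mathbb R^d$ into convex cells.

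Let $g$ be a centered stationary field with $Eg(0)^2>0$. Assume that $g$ is smooth, and that $g$ and each of its derivatives are bounded by deterministic constants. Give each cell an independent copy of $g$, and let $f$ be the resulting function on $Q=[0,1]^d$. We take $\mathcal H=L^2(Q)$. Mosaics of this kind go back to [22]. Along each row of $Q$, the process is the PSM of [5].

To treat both prices together, let $\Delta_\Phi(N)$, $N\ge2$, denote $D_\Phi(N)$ for the counting price and $D_\Phi(N\log N)$ for the entropy price. Put

$$s_d=\frac{d+1}{d-1},\qquad m=\lceil d/2\rceil,\qquad s_d^*=\frac m{m-1}.$$

**Theorem 11:** For this model, with $d\ge3$ and either price, the following hold.

1) Some Riesz basis has $\Delta_\Phi(N)=O(N^{-s_d})$, and none has $\Delta_\Phi(N)=o(N^{-s_d})$.

2) Every $\kappa$-basis has $\Delta_\Phi(N)\gtrsim N^{-s_d^*}$ for all $N\ge2$. There is a $\kappa$ such that, for every $s<s_d^*$, the infimum of $\Delta_\Phi(N)$ over $\kappa$-bases is $O(N^{-s})$.

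If $d$ is odd, then $s_d^*=s_d$. The basis in 1) is then within a factor $C_\kappa$ of every $\kappa$-basis at every rate. If $d$ is even, then $s_d^*=d/(d-2)>s_d$, and no Riesz basis has this property.

### A. Lower Bounds

We construct quadratic forms that are dominated by the cost and sum them over the basis, as in Proposition 1. It is convenient to use the centered cost

$$\bar k_\varepsilon(u)=\inf_{z\in\mathbb R}E[\langle f,u\rangle-z]_\varepsilon.$$

**Proposition 12:** Let $\Phi$ be a $\kappa$-frame and $0<w\le1$. Let $\Lambda$ be a set of at most $cw^{-d}$ indexes, where $c>0$ is a small constant. For $\varepsilon_1,\varepsilon_2>0$, put $K_i=\sum_{n\notin\Lambda}\bar k_{\varepsilon_i}(\varphi_n)$ and $N_i=K_i/\varepsilon_i^2$. Then

$$1\lesssim K_1/w^m+w^{m-1}N_1, \tag{11}$$

$$1\lesssim K_1/w+K_2/w^d+w^{d-1}N_1N_2. \tag{12}$$

*Proof: Step 1: Test Functions.* Let

$$h_w(y)=\sum_{l=0}^{d+1}(-1)^l\binom{d+1}l1_{\{y>lw\}}.$$

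This function is supported in $[0,(d+1)w]$, and $\hat h_1(\sigma)=(1-e^{-i\sigma})^{d+1}/(i\sigma)$. For $1\le j\le d$, let $\omega=(e_1,\dots,e_j)$ range over tuples of unit vectors with Gram determinant at least $1/2$. For $t\in\mathbb R^j$, define

$$X_jv(\omega,t)=\int v(x)\prod_{i=1}^jh_w(x\cdot e_i-t_i)\,dx.$$

With positive probability, exactly $j$ of the Poisson points have $|t|\le3d$. They are then independent and uniform, and the other hyperplanes miss $Q$. Resampling the field on $Q\cap\bigcap_i\{x\cdot e_i>t_i\}$ preserves the law of $f$. It changes $f$ by $G$ times the indicator of this set, where $G$ is the difference of two independent copies of $g$.

The product defining $X_j$ is a fixed combination of such indicators. Whenever it is not identically zero on $Q$, all the offsets involved lie in $[-3d,3d]$. Subadditivity therefore gives, for $u\in L^2(Q)$ extended by zero,

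$$E\iint[X_j(Gu)]_\varepsilon\,d\omega\,dt\lesssim\bar k_\varepsilon(u). \tag{13}$$

By Plancherel's formula in $t$, the operator $X_j^*X_j$ is a Fourier multiplier with symbol $w^{d+j}b_j(w\xi)$. Up to a constant, $b_j$ is the density of the image of $\prod|\hat h_1(\sigma_i)|^2\,d\sigma\,d\omega$ under $(\omega,\sigma)\mapsto\sum\sigma_ie_i$. Averaging over rotations shows that $b_j$ is integrable, positive almost everywhere, and

$$b_j(\xi)\lesssim|\xi|^{j-d}\min(1,|\xi|^{2d})\le1.$$

In particular, $\|X_j\|\lesssim w^{(d+j)/2}$.

Put $v_n=G\varphi_n$, so that $\|v_n\|\lesssim1$. The frame inequalities give $\sum_n|\hat v_n(\xi)|^2\asymp\|G\|^2_{L^2(Q)}$ for every $\xi$. Hence, for a fixed nonzero, bounded, integrable $b\ge0$ and for $c$ small enough,

$$\sum_{n\notin\Lambda}E\int|\hat v_n(\xi)|^2b(w\xi)\,d\xi\asymp w^{-d}. \tag{14}$$

Indeed, each omitted term is $O(1)$. Below, a star on a norm or inner product means that the underlying integral also includes the expectation and the sum over $n\notin\Lambda$.

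*Step 2: Faces of Codimension $m$.* Let $S$ be the multiplier with symbol $\chi(w\xi)$, where $0\le\chi\le1$ is smooth, radial, nonzero, and supported in $1\le|\xi|\le2$. By (14),

$$\|X_mv\|_{2*}^2\asymp\|X_mSv\|_{2*}^2\asymp\langle X_mv,X_mSv\rangle_*\asymp w^m,\qquad\|Sv\|_{2*}^2\asymp w^{-d}.$$

We use the theorem of Drury [10] and Christ [3]: for $1\le k<n$, integration over $k$-planes maps $L^{(n+1)/(k+1)}(\mathbb R^n)$ boundedly into $L^{n+1}$ of the invariant measure on $k$-planes. For $n=2m-1$ and $k=m-1$, this is a bound from $L^2$ to $L^{2m}$.

Let $\mathcal R$ denote integration over $(d-m)$-planes in $\mathbb R^d$. We claim that

$$\|\mathcal RSv_n\|_{2m}^{2m}\lesssim w^{d-2m+1}\|Sv_n\|_2^2. \tag{15}$$

For odd $d$, this follows from the quoted bound and $\|Sv_n\|\lesssim1$. For even $d$, let $I_e$ be integration along lines of direction $e$. Applying the bound in each $e^\perp$ shows that the left side of (15) is $\lesssim\int\|I_eSv_n\|_2^{2m}\,de$. The Fourier transform of $I_ev$ is the restriction of $\hat v$ to $e^\perp$. Consequently $\|I_eSv_n\|_2\le\|I_ev_n\|_2\lesssim1$, and

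$$\int\|I_eSv_n\|_2^2\,de\asymp\int|\widehat{Sv_n}(\xi)|^2\,\frac{d\xi}{|\xi|}\lesssim w\|Sv_n\|_2^2.$$

This proves (15).

For fixed $\omega$, the function $X_mv$ is, up to a bounded Jacobian, a convolution of $\mathcal Rv$ in the offsets with a kernel of $L^1$ norm $O(w^m)$. The measure $d\omega\,dt$ induces a multiple of the invariant measure on planes. Young's inequality and (15) thus give

$$\|X_mSv\|_{2m*}^{2m}\lesssim w^{2m^2-2m+1}.$$

Split $\langle X_mv,X_mSv\rangle_*$ according to whether $|X_mv|\le\varepsilon_1$. By (13), the small values have energy $\lesssim K_1$, and the large values occupy a set of measure $\lesssim N_1$. Hölder's inequality yields

$$w^m\lesssim K_1^{1/2}w^{m/2}+w^{m/2}N_1^{\frac{m-1}{2m}}w^{\frac{2m^2-2m+1}{2m}}=K_1^{1/2}w^{m/2}+w^m(w^{m-1}N_1)^{\frac{m-1}{2m}},$$

which implies (11).

*Step 3: Facets and Vertices.* This step is an uncertainty principle in the spirit of [9]. Fix $n$, and put $a=X_1v_n$, $y=X_dv_n$, and $Y=X_1X_d^*$. The multiplier bounds give

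$$\|a\|\lesssim w^{\frac{d+1}2},\qquad\|y\|\lesssim w^d,\qquad\|Y\|\lesssim w^{\frac{3d+1}2},\qquad\|Yy\|\lesssim w^{2d}\|a\|.$$

The kernel of $Y$ is $O(w^d)$, since the test functions of $X_d$ are bounded and have supports of volume $O(w^d)$.

Let $\alpha=\iint[a]_{\varepsilon_1}$ and $\beta=\iint[y]_{\varepsilon_2}$. Write $a=a'+a''$ and $y=y'+y''$, where $a'$ and $y'$ retain the values of modulus above $\varepsilon_1$ and $\varepsilon_2$. Then $\|a''\|^2\le\alpha$ and $\|a'\|_1\le\|a\|\sqrt\alpha/\varepsilon_1$, and likewise for $y$. Therefore

$$\begin{aligned}\langle a,Yy\rangle&=\langle a'',Yy\rangle+\langle a',Yy''\rangle+\langle a',Yy'\rangle\\&\lesssim w^{2d}\|a\|\sqrt\alpha+w^{\frac{3d+1}2}\|a\|\sqrt\beta+w^{\frac{5d+1}2}\frac{\sqrt{\alpha\beta}}{\varepsilon_1\varepsilon_2}.\end{aligned}$$

By (14), $\|a\|_{2*}^2\lesssim w$. The same formula with $b=b_1b_d$ gives $\langle a,Yy\rangle_*\gtrsim w^{2d+1}$. Summing over $n\notin\Lambda$, taking expectations, and using (13) with the Cauchy–Schwarz inequality, we find

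$$w^{2d+1}\lesssim w^{2d+\frac12}\sqrt{K_1}+w^{\frac{3d}2+1}\sqrt{K_2}+w^{\frac{5d+1}2}\sqrt{N_1N_2}.$$

This implies (12). □

*Proof of the lower bounds in Theorem 11:* Suppose that $\Delta_\Phi(N)<D$, and put $\varepsilon^2=D/N$. We claim that there is a set $\Lambda$ with

$$\#\Lambda\lesssim N^{d/(d-1)},\qquad\sum_{n\notin\Lambda}\bar k_\varepsilon(\varphi_n)\lesssim D. \tag{16}$$

For the counting price, take $\Lambda=\emptyset$ and use (3). For the entropy price, choose an encoder $Z$ with rate at most $N\log N$ and distortion below $D$. Let $\pi_n$ be the probability that $Z_n$ differs from its most likely value. Every other value has probability at most $\min(\pi_n,1/2)$, so

$$H(Z_n)\ge\pi_n\max\{1,\log(1/\pi_n)\}.$$

The set $\Lambda=\{n:\pi_n>N^{-1/d}\}$ thus has at most $N^{1+1/d}\log N$ elements, and $\sum_{n\notin\Lambda}\pi_n\le dN$. Since $\bar k_\varepsilon(\varphi_n)\le E(\langle f,\varphi_n\rangle-Z_n)^2+\varepsilon^2\pi_n$, we obtain (16).

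Apply (11) with $w^{m-1}=c'/N$. For small $c'$, the condition on $\#\Lambda$ holds and the last term can be absorbed. Hence $D\gtrsim w^m\asymp N^{-s_d^*}$.

Next, use (16) at both $N$ and $N^d$, take the union of the two sets, and apply (12) with $w^{d-1}=c'N^{-d-1}$. In the same way, we get

$$1\lesssim N^{s_d}\Delta_\Phi(N)+(N^d)^{s_d}\Delta_\Phi(N^d).$$

This excludes $\Delta_\Phi(N)=o(N^{-s_d})$. □

### B. Upper Bounds

Sections III and IV relieve us of constructing a basis: it is enough to exhibit a measure $\nu$ as in Proposition 1. We use directional atoms like those of curvelets [2] and $\alpha$-curvelets [15], [21], with a freely chosen aspect ratio. The costs here refer to the counting price.

Write points of $\mathbb R^d$ as $(x',y)\in\mathbb R^{d-1}\times\mathbb R$, with dual variables $(\xi',\tau)$. Fix $U$ of unit norm whose Fourier transform is smooth, even, nonnegative, and radial in $\xi'$. We require that $\hat U$ have compact support in $\{|\xi'|<|\tau|\}$, and be positive on $\{|\xi'|\le|\tau|/2,\ 1/4\le|\tau|\le1\}$.

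Fix $0<\gamma\le1/(10d)$. For each dyadic width $w\le1$, choose a length $L=L(w)\in[w,w^\gamma]$. For $\theta\in S^{d-1}$ and $z\in\mathbb R^d$, set

$$u_{w,\theta,z}(x)=(L^{d-1}w)^{-1/2}\,U\Big(\frac{(x-z)_{\theta^\perp}}L,\frac{(x-z)\cdot\theta}w\Big).$$

Give these atoms the measure $\sum_ww^{-d}\,d\theta\,dz$. Their frame operator on $L^2(\mathbb R^d)$ has symbol

$$\sum_w(L/w)^{d-1}\int\hat U(L\xi_{\theta^\perp},w\,\xi\cdot\theta)^2\,d\theta.$$

A term vanishes unless $w|\xi|\asymp1$, and its integrand is supported on two caps of radius $O(w/L)$. The symbol is therefore bounded. It is bounded below for $|\xi|\ge1/2$, as one sees by choosing $w|\xi|\in[1/2,1]$.

A function supported in $Q$ has at least half of its energy in $|\xi|\ge1/2$, since $|\hat v|\le\|v\|_2$. After restriction to $Q$ and multiplication of the measure by a constant, we thus obtain a measure $\nu$ as in Proposition 1. Its condition number $\kappa_0$ does not depend on $L$ or $\gamma$.

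We claim that, for $\varepsilon\le1$,

$$\int k_\varepsilon\,d\nu\lesssim\varepsilon^{2-\gamma}+\sum_w\sum_{j=1}^d\ \min_{q\in\{\gamma,1-\gamma\}}\varepsilon^2n_j(a_j/\varepsilon)^q, \tag{17}$$

where

$$n_j=w^{1-j}L^{2j-d-1},\qquad a_j=(L^{d-1}w)^{1/2}(w/L)^{j-1}.$$

Informally, a face of codimension $j$ produces $n_j$ coefficients of size $a_j$ at width $w$. Note that $n_ja_j^2=w^j$.

*Proof of (17):* The numbers of cells and faces in $Q$ are polynomial in a Poisson variable, which has all moments. By subadditivity, it suffices to treat $g1_\Omega$ for a convex polytope $\Omega\subset Q$, with a constant polynomial in the number of its faces. Put $W(r)=(1+r)^{-2d/\gamma}$.

First replace $g$ by its Taylor polynomial of degree less than $M$ at $z$. The coefficient changes by $O(L^MW(\operatorname{dist}(z,Q)))$. If $M\gamma^2>d$, these errors cost at most a constant times $\varepsilon^{2-\gamma}\sum_ww^{-d}L^{M\gamma}\lesssim\varepsilon^{2-\gamma}$.

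In the rescaled coordinates of the atom, the remaining coefficient is $(L^{d-1}w)^{1/2}\int_{F_0}V$. Here $F_0$ is the rescaled polytope, and $V$ is $U$ times a polynomial with bounded coefficients. We integrate by parts along faces, as one does to compute the Fourier transform of a polytope.

For a face $F$, let $\beta_F$ be the supremum of $|y|/|x'|$ over the nonzero vectors parallel to $F$, with $\beta_F=0$ for a vertex. Call $F$ *level* if $\beta_F\le2$. A face that is not level is parallel to a vector $t_F=(t',1)$ with $|t'|=1/\beta_F<1/2$. On the support of $\hat U$, the quantity $t_F\cdot(\xi',\tau)$ stays uniformly away from zero. Hence $V=\partial_{t_F}V'$, where $V'$ has the same Fourier support and uniformly bounded Schwartz seminorms. The divergence theorem within $F$ gives

$$\int_FV=\sum_{F'}(t_F\cdot\mathbf n_{F'})\int_{F'}V',$$

the sum running over the facets of $F$, with outer unit normals $\mathbf n_{F'}$.

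If $F'$ is not level, then $\mathbf n_{F'}\perp t_{F'}$ and $\beta_{F'}\le\beta_F$, so $|t_F\cdot\mathbf n_{F'}|\le|t_F-t_{F'}|\le2/\beta_{F'}$. Iterating until a level face is reached, we obtain

$$\Big|\int_{F_0}V\Big|\lesssim\sum_{F_0\supset\cdots\supset F_j}W(\operatorname{dist}(0,F_j))\prod_{i=1}^{j-1}\beta_{F_i}^{-1}. \tag{18}$$

In each chain, $F_i$ has codimension $i$ and $F_j$ is the first level face.

Fix a chain of faces of $\Omega$. Choose orthonormal coordinates in which its $i$th face is parallel to the last $d-i$ axes, and put $\delta=w/L$. Before rescaling, the $l$th axis has slope at least $|\theta_l|$ relative to $\theta^\perp$. Hence $\beta_{F_i}\ge|\theta_l|/\delta$ for all $l>i$. For $q\in\{\gamma,1-\gamma\}$, it follows that

$$\int1_{\{F_j\text{ level}\}}\prod_{i=1}^{j-1}\beta_{F_i}^{-q}\,d\theta\le\int\prod_{l=2}^{j}\Big(\frac\delta{|\theta_l|}\Big)^q\prod_{l>j}1_{\{|\theta_l|\le2\delta\}}\,d\theta\lesssim\delta^{q(j-1)+d-j}.$$

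For the last step, note that the integrand decreases along rays. The spherical integral is thus bounded by a constant times the integral over $[-1,1]^d$, which factors.

A level face $F_j$ has rescaled diameter $O(1/L)$, and is covered by $O(L^{j-d})$ unit balls. Therefore

$$\int W(\operatorname{dist}(0,F_j))^q\,dz\lesssim L^{d-1}w\cdot L^{j-d}.$$

The contribution of this chain to the coefficient, raised to the power $q$ and integrated against $w^{-d}\,d\theta\,dz$, is consequently $\lesssim w^{1-d}L^{j-1}\delta^{d-j}a_j^q=n_ja_j^q$. The bound $[a]_\varepsilon\le\varepsilon^{2-q}|a|^q$ now gives (17). □

*Proof of the upper bounds in Theorem 11:* Since $E|f(x)-f(x')|^2\lesssim|x-x'|$, local averages on a grid give a polynomial order of linear approximation. Proposition 8 therefore applies, and it is enough to bound the counting cost.

For 1), take $L=w^{1/(d+1)}$ and $p=(d-1)/d=2/(s_d+1)$. Then $a_j=w^{jd/(d+1)}$ and $n_j=a_j^{-p}$. The general term of (17) is $\varepsilon^{2-p}(a_j/\varepsilon)^{q-p}$. Choose $q=\gamma<p$ when $a_j\ge\varepsilon$, and $q=1-\gamma>p$ otherwise. Both series are geometric, so $\int k_\varepsilon\,d\nu\lesssim\varepsilon^{2-p}$. As $\nu$ does not depend on $\varepsilon$, Proposition 1 and Theorem 9 give the required basis.

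For 2), only $d=2m\ge4$ remains. Given $\varepsilon\le1/2$, put

$$w_0=\varepsilon^{2/(d-1)},\qquad p=\frac{d-2}{d-1}=\frac2{s_d^*+1},\qquad N_0=w_0^{1-m}=\varepsilon^{-p}.$$

Then $w_0\ge\varepsilon$ and $\varepsilon N_0=w_0^{1/2}$. First evaluate $n_j$ and $(n_ja_j)^2=wL^{2(j-m)-1}$ at the length

$$L_0=\max\{w^{1/2},\min(1,w_0/w)\}.$$

- If $w\le w_0$, then $L_0=1$ and $n_ja_j=w^{1/2}$.
- If $w_0<w\le w_0^{2/3}$, then $L_0=w_0/w\ge w^{1/2}$. For $j>m$, we have $n_ja_j\le w_0^{1/2}$. For $j\le m$, we have $n_j\le n_m=w^{2-m}/w_0\le N_0$.
- If $w>w_0^{2/3}$, then $L_0=w^{1/2}$ and $n_j=w^{-(d-1)/2}\le w_0^{-(d-1)/3}\le N_0$.

Now use $L=w^\gamma L_0$. This increases $n_j$ and $n_ja_j$ by a factor at most $w^{-d\gamma}$, and we have $w^{2d}\le a_j\le1$. Take $q=\gamma$ where $n_j$ was bounded, and $q=1-\gamma$ where $n_ja_j$ was bounded. Each of the $O(\log(1/\varepsilon))$ terms with $w>w_0$ is at most $\varepsilon^{2-3d\gamma}N_0$. Each remaining term is at most $\varepsilon w^{1/2-3d\gamma}$. Hence

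$$\Theta_{\kappa_0}(k_\varepsilon)\le\int k_\varepsilon\,d\nu\lesssim\varepsilon^{2-p-4d\gamma}.$$

Propositions 5 and 6 give a $2\kappa_0$-basis with this cost. Since $\gamma$ can be arbitrarily small, (3) and Proposition 8 complete the proof. □

## VII. Limitations and Conclusion

For every source of finite energy, the performance of the best transform is governed by the largest quadratic form that fits below the cost of a single coefficient. The variational part of the KL theorem thus survives the passage to nonlinear approximation and coding, up to constants and a small change in condition number. Its other feature, one basis for all rates, may or may not survive, as Theorem 11 shows.

Several limitations should be kept in mind.

- *Orthogonality.* Theorem 3 produces nearly orthonormal bases when $\kappa=1$, not exactly orthonormal ones. For a source in $\mathbb R^n$ it uses extra dimensions, and within $\mathbb R^n$ it gives a frame.
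- *Computation.* The constants are large and the bases are not explicit. The dual problem is convex, but checking (4) is a nonconvex problem in one vector. We claim no efficient algorithm.
- *Coding strategy.* The entropy price charges each coefficient separately. It does not cover the tree and context strategies discussed in [5].

The last point supports the thesis of [5]. If $g$ is a random constant sign, the process of Section VI can be described to accuracy $\delta$ with $O(\log(1/\delta))$ bits on average, by sending its hyperplanes and signs. Yet in bases of bounded condition number, separate coding of the coefficients gives only polynomial decay of the distortion. No choice of such a basis closes this gap, so further gains have to come from the coding strategy or from a nonlinear decoder.

## Appendix
## Removing Redundancy at All Thresholds

Proposition 6 makes an error of fixed size, which matters as $\varepsilon\to0$. We refine it here. Fix $0<p<2$ and put $q=p/2<1$. Call a random sequence $Y$ *sparse* if $E\|Y\|^2<\infty$ and $E\sum_n[Y_n]_\varepsilon\lesssim\varepsilon^{2-p}$ for $\varepsilon\le1$, and hence for all $\varepsilon>0$. Sums of sparse sequences are sparse. A sequence of finite energy with $E\|Y\|_q^q<\infty$ is sparse.

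**Proposition 13:** If the coefficients of $f$ in some frame are sparse, then so are its coefficients in some Riesz basis.

*Proof: Step 1: A Rotation With Sparse Columns.* Let $z$ be a unit vector with finite support. Build a Huffman tree on this support: give the index $n$ the mass $z_n^2$, and repeatedly merge two groups of smallest mass. For a group $I$ of mass $\mu_I$, put $z_I=z1_I/\sqrt{\mu_I}$. To the merger of $I$ and $I'$, associate the vector

$$\big(\sqrt{\mu_{I'}}\,z_I-\sqrt{\mu_I}\,z_{I'}\big)\big/\sqrt{\mu_I+\mu_{I'}}.$$

Together with $z$, these vectors form an orthonormal basis, an unbalanced Haar system [13]. Take them as the rows of a matrix, which then sends $z$ to a coordinate vector.

Let $\{n\}=I_0\subset I_1\subset\cdots$ be the groups containing $n$. When $I_l$ is merged, every group not involved has mass at least $\mu_{I_l}$. Hence $\mu_{I_{l+2}}\ge2\mu_{I_l}$. Column $n$ has one nonzero entry for each $l$, of modulus at most $(\mu_{I_0}/\mu_{I_l})^{1/2}$. The columns therefore have uniformly bounded $\ell^q$ quasi-norms.

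A block diagonal matrix $O$ made of such rotations and an identity block is thus orthogonal and bounded on $\ell^q$. It preserves sparsity. Indeed, write $Y=Y'+Y''$, where $Y'$ retains the entries of modulus above $\varepsilon$. Summing over dyadic magnitudes gives $E\|Y'\|_q^q\lesssim\varepsilon^{q-p}$, and so

$$E\sum_n[(OY)_n]_\varepsilon\le2\varepsilon^{2-q}E\|OY'\|_q^q+2E\|Y''\|^2\lesssim\varepsilon^{2-p}.$$

*Step 2: Isolating Coordinates.* Let $T$ be the analysis map of the frame, $\mathcal M$ its range, and $\delta=1/10$. Choose orthonormal $h_i\in\mathcal M$ and unit vectors $z_i$ with disjoint finite supports such that $\|h_i-z_i\|\le\delta2^{-i}$. This can be done inductively: take $h_i$ orthogonal to its predecessors and zero on the earlier supports, then truncate and normalize it.

Apply Step 1 to the $z_i$, and replace $T$ by $OT$. We may now assume that the $z_i$ are distinct coordinate vectors, while $Y=Tf$ is still sparse.

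*Step 3: Filling the Complement.* If $\mathcal M=\ell^2$, we are done. Otherwise, let $(g_l)$ be an orthonormal basis of $\mathcal M^\perp$. We pass to a subsequence of the pairs $(h_i,z_i)$, keeping the same notation, and enumerate the $g_l$ and the retained $h_i$ as one sequence $(b_i)$. If there are $n<\infty$ vectors $g_l$, put $b_i=g_i$ for $i\le n$ and $b_i=h_{i-n}$ afterward. If there are infinitely many, put $b_{2i-1}=g_i$ and $b_{2i}=h_i$.

In either case, $b_i$ is known before the $i$th pair is selected. Choose a finitely supported $b_i'$ with $\|b_i-b_i'\|\le\delta2^{-i}$. Since $EY_n^2\to0$, we can then select the $i$th pair so that

$$(1+\|b_i'\|_q^q)\,E|\langle Y,z_i\rangle|^q\le2^{-i}. \tag{19}$$

For $y\in\mathcal M$, define

$$V_0y=y+\sum_i\langle y,h_i\rangle(b_i-h_i),\qquad Vy=y+\sum_i\langle y,z_i\rangle(b_i'-z_i).$$

The map $V_0$ is unitary from $\mathcal M$ onto $\ell^2$. Moreover,

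$$(V-V_0)y=\sum_i\langle y,z_i-h_i\rangle(b_i-h_i)+\sum_i\langle y,z_i\rangle\big((b_i'-b_i)-(z_i-h_i)\big),$$

and each sum has norm at most $2\delta\|y\|$. Since $4\delta<1$, the map $VT$ is an isomorphism from $\mathcal H$ onto $\ell^2$, and so it is the analysis map of a Riesz basis. Finally, (19) gives $E\|VY-Y\|_q^q\le1$. Hence $VY$ is sparse. □
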